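\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asm}{Assumption}

\title{Outliers of large rank perturbations of large non-symmetric random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complex eigenvalues of $N^{-1/2}R+S$, where $R$ has i.i.d.\ real entries with zero mean, unit variance and finite fourth moment, and $S$ is deterministic. Let $S$ be a bounded perturbation of rank $r$, $1\ll r\ll N$, of a bounded background of any rank. In the exterior region where the background is stable, we find the distribution of outliers with error $o(r)$. It is determined by the singular values of $S-z$ truncated at $\sqrt{r/N}$. It agrees with the eigenvalue distribution of $S$ for all such perturbations if and only if $r=o(\log N)$. For $r\gg\log N$ and regular backgrounds we also find the correction of order $r/N$ to the spectral distribution in the whole plane. The main tool is a martingale estimate for the determinant. It gives a local law with error $O(\log N)$ in probability for every $S$ of polynomially bounded norm.
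\end{abstract}

\section{Introduction}

A basic question of Random Matrix Theory is how the spectrum of a large random matrix responds to the addition of a deterministic one. The question has gained new weight from Machine Learning, where a trained weight matrix is viewed as noise plus a learned signal whose rank may grow with the size $N$. For symmetric matrices the response is well understood. This paper treats square matrices without symmetry, for which the answer changes qualitatively when the rank reaches the order $\log N$.

\subsection{Formulation of the problem}

Afanasiev, Berlyand and Kiyashko \cite{ABK} considered the sum of a Wigner matrix and a symmetric matrix with a general bulk and $r$ spikes, where $r\to\infty$ and $r=o(N)$. Extending \cite{Pe,CDFF,Hu}, they described the correction of order $r/N$ to the limiting spectral distribution. Outside the bulk, this correction is the image of the distribution of spikes under the map that locates a single outlier. We pose the same problem for
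\begin{equation}\label{W}
W=X+S,\qquad X=\frac{1}{\sqrt N}R,
\end{equation}
where $S$ is a deterministic complex $N\times N$ matrix and all $N^2$ entries of $R$ are i.i.d.\ real random variables. Throughout the paper their law does not depend on $N$, and
\begin{equation}\label{moments}
\E R_{11}=0,\qquad \E R_{11}^2=1,\qquad \E R_{11}^4<\infty .
\end{equation}
The empirical spectral distribution (ESD) of $W$ is $\mu=\frac1N\sum_j\delta_{\lambda_j(W)}$.

For an $N\times N$ matrix $B$, let $s_1(B)\le\dots\le s_N(B)$ be its singular values and let $|B|^2=B^*B$. Set
\begin{equation}\label{Lambda}
\Lambda(B)=\frac12\max_{t\ge0}\bigl[\log\det(|B|^2+t)-Nt\bigr],\qquad
\beta_S=\frac1{2\pi N}\Delta_z\Lambda(S-z),
\end{equation}
where $\Delta$ is the distributional Laplacian. The maximum is attained at a unique point, which lies in $[0,1]$. By the Cauchy--Binet formula, $\det(|S-z|^2+t)$ is a sum of squared moduli of polynomials in $z$. Hence $\Lambda(S-z)$ is continuous and subharmonic. It equals $\log|\det(S-z)|$ for large $|z|$, so $\beta_S$ is a probability measure. It is the Brown measure of the sum of $S$ and a free circular element \cite{Zh}, but we do not use this fact. For $S=0$ it is the circular law, that is, the uniform distribution on the unit disk.

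Tao and Vu \cite{TV10} proved that the ESD is universal to leading order. For $S$ of bounded rank and norm, Tao \cite{Tao} showed that the eigenvalues of $W$ outside the unit disk, the \emph{outliers}, approach those of $S$. Bordenave and Capitaine \cite{BC} treated bounded rank perturbations of a background of full rank. In a related model, Benaych-Georges and Rochet \cite{BR} found that the Jordan structure of a bounded rank perturbation affects the fluctuations of the outliers, though not their limits.

We work under the following assumptions. The third is needed only for the result on the whole plane.

\begin{asm}\label{a1}
$S=S_0+P$, where $\|S_0\|,\|P\|\le L$ for a constant $L$. The rank $r=r(N)$ of $P$ satisfies $r\to\infty$ and $r=o(N)$.
\end{asm}

\begin{asm}\label{a2}
$\D\subset\C$ is an unbounded connected open set. For every compact $\K\subset\D$ there is $c>0$ such that, for large $N$ and all $z\in\K$,
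\begin{equation}\label{stable}
s_1(S_0-z)\ge c,\qquad \frac1N\sum_j s_j(S_0-z)^{-2}\le 1-c .
\end{equation}
\end{asm}

\begin{asm}\label{a3}
The boundary of $\D$ has zero area. For large $N$, $s_1(S_0-z)$ is bounded below by a positive constant on a fixed neighborhood of $\overline\D$. Moreover, on each compact subset of $\mathcal B=\C\setminus\overline\D$, the maximizer $t_0(z)$ in the definition of $\Lambda(S_0-z)$ is bounded below by a positive constant for large $N$.
\end{asm}

Informally, $\D$ is the exterior of the bulk of $X+S_0$, and Assumption \ref{a3} says that this bulk has no holes and keeps the spectrum of $S_0$ away from its edge. If $S_0=0$, Assumptions \ref{a2} and \ref{a3} hold with $\D=\{|z|>1\}$ and $t_0(z)=1-|z|^2$ in the disk. More generally, let $S_0$ be normal, let its ESD converge to $\nu_0$, and let all its eigenvalues approach $\supp\nu_0$. Put $I(z)=\int|w-z|^{-2}d\nu_0(w)$. Then Assumption \ref{a2} holds for the unbounded component $\D$ of $\{z\notin\supp\nu_0: I(z)<1\}$. Assumption \ref{a3} holds if, in addition, $\overline\D$ does not meet $\supp\nu_0$ and $I>1$ off $\overline\D$.

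Our setting differs from \cite{Tao,BC,BR} in that the rank grows, at any rate $o(N)$. It differs from \cite{ABK} in that $P$ may be arbitrarily far from normal. When both features are present, the eigenvalues of $S$ no longer determine the outliers.

\subsection{Motivation: weight matrices without symmetry}

Martin and Mahoney \cite{MM} modeled the weight matrices of trained networks as noise plus signal. The experiments in \cite{ABK} indicate that the number of signal directions increases with the width. The square matrices in those experiments are not symmetric, and symmetry is imposed in \cite{ABK} only to simplify the analysis.

Without symmetry there are two spectral problems. Singular values are relevant to pruning, and outlier singular values for growing rank are studied in \cite{Sh}. Eigenvalues are relevant when a matrix is applied repeatedly, as in a recurrent network, where they govern linear stability. Non-normal signals are natural there. The simplest is a feedforward chain, which passes activity from each direction to the next and is nilpotent. Ahmadian, Fumarola and Miller \cite{AFM} observed, by non-rigorous methods, that non-normal structure can produce outliers and that these come with small singular values of $S-z$.

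We address the eigenvalue problem. In particular, we find how long the chains must be to create a macroscopic number of outliers on the scale $r$, and where these outliers lie. As in \cite{ABK}, the signal is deterministic, and we do not model training.

\section{Main results}\label{sec:results}

We begin with the distribution of outliers. Write $a\vee b=\max(a,b)$, and define
\begin{equation}\label{pi}
\eps=\sqrt{r/N},\qquad
\pi_S=\frac1{2\pi}\Delta_z\sum_{j=1}^N\log\bigl(s_j(S-z)\vee\eps\bigr).
\end{equation}
The sum equals $\max_k\bigl(\log\|\wedge^k(S-z)\|+(N-k)\log\eps\bigr)$. It is therefore subharmonic, and $\pi_S$ is a positive measure. With $\eps$ replaced by $0$, this measure would count the eigenvalues of $S$.

\begin{thm}\label{th:out}
Let $W$ satisfy \eqref{W} and \eqref{moments}, and let Assumptions \ref{a1} and \ref{a2} hold. Then the measures $\pi_S/r$ are bounded on compact subsets of $\D$. For every continuous $f$ with compact support in $\D$,
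\begin{equation}\label{out}
\frac1r\sum_{j=1}^Nf(\lambda_j(W))-\frac1r\int f\,d\pi_S\to0\quad\text{in probability.}
\end{equation}
\end{thm}

\begin{cor}\label{cor}
Under the assumptions of Theorem \ref{th:out} the following hold.
\begin{enumerate}
\item[(i)] Suppose that $r=o(\log N)$, or that $S$ is diagonalized by a matrix with condition number $o(\sqrt{N/r})$. Then $\int f\,d\pi_S$ in \eqref{out} can be replaced by $\sum_jf(\lambda_j(S))$.
\item[(ii)] Let $S_0=0$ and $\theta>1$, and let $J_{\ell+1}$ be the nilpotent Jordan block of size $\ell+1$. Let $S$ be the direct sum of $r/\ell$ copies of $\theta J_{\ell+1}$ and a zero matrix. Suppose that $\ell/\log(N/r)\to\gamma\in(0,\infty]$, and put
\[
\varrho=\theta e^{-1/(2\gamma)} .
\]
Then on $\{|z|>1\}$ the measure $\frac Nr\mu$ converges vaguely in probability. The limit is the uniform probability measure on $\{|z|=\varrho\}$ if $\varrho>1$, and zero otherwise.
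\end{enumerate}
\end{cor}

The next theorem gives the correction of order $r/N$ everywhere, including the bulk and its edge. Put
\begin{align}
u_N(z)&=\frac1r\Bigl[\sum_j\log\bigl(s_j(S-z)\vee\eps\bigr)-\log|\det(S_0-z)|\Bigr],\label{u}\\
\psi_N(z,t)&=\frac1{2r}\log\frac{\det(|S-z|^2+t)}{\det(|S_0-z|^2+t)} .\label{psi}
\end{align}

\begin{thm}\label{th:plane}
Let $W$ satisfy \eqref{W} and \eqref{moments}, let Assumptions \ref{a1}--\ref{a3} hold, and let $r/\log N\to\infty$. Define $U_N(z)=u_N(z)$ on $\D$ and $U_N(z)=\psi_N(z,t_0(z))$ on $\mathcal B$. Then for every $f\in C^2_c(\C)$,
\[
\frac Nr\int f\,d(\mu-\beta_{S_0})-\frac1{2\pi}\int U_N\,\Delta f\,d^2z\to0\quad\text{in probability.}
\]
In particular, let $S_0=0$ and let $S$ be normal. Suppose that the empirical distribution of its $r$ non-zero eigenvalues converges to a measure $\nu_1$ whose support does not meet the unit circle. Then $\frac Nr\int f\,d(\mu-\beta_0)\to\int f\,d\mu_1$ in probability, where
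\begin{equation}\label{mu1}
\mu_1=\nu_1|_{\{|z|>1\}}+\int\biggl[\Bigl(\frac1{|z-\theta|^2}-1\Bigr)\frac{\mathbf 1_{|z|=1}\,|dz|}{2\pi}
-\frac{|\theta|^2\,\mathbf 1_{|z|<1}\,d^2z}{\pi\,(1+|\theta|^2-2\Re\,\bar\theta z)^2}\biggr]d\nu_1(\theta).
\end{equation}
\end{thm}

For a zero background we can also locate individual outliers.

\begin{thm}\label{th:ind}
Let $W$ satisfy \eqref{W} and \eqref{moments}, and let Assumption \ref{a1} hold with $S_0=0$. Let $\eta,\delta\to0$ be positive sequences with $\eta\delta\sqrt{N/r}\to\infty$, and let $\Sigma$ be the open $\delta$-neighborhood of $\{z:s_1(S-z)<\eta\}$. Fix $a>1$. With probability tending to one, all eigenvalues of $W$ in $\{|z|\ge a\}$ lie in $\Sigma$, and every component of $\Sigma$ contained in $\{|z|>a\}$ contains equally many eigenvalues of $W$ and of $S$. If $r=o(\log N)$ and $\eta=\delta=N^{-1/5}$, then the largest diameter of a component of $\Sigma$ tends to zero.
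\end{thm}

Our last result requires nothing of the rank or the structure of $S$.

\begin{thm}\label{th:law}
Let $W$ satisfy \eqref{W} and \eqref{moments}, and fix $L\ge1$. There is a constant $C$, depending only on $L$ and the law of $R_{11}$, with the following property. For all $N\ge2$, all $S$ with $\|S\|\le N^L$, all $f\in C^2(\C)$ supported in $\{|z|\le N^L\}$, and all $y\ge0$,
\[
\Pp\Bigl(N\Bigl|\int f\,d(\mu-\beta_S)\Bigr|>Cy\log N\,\|\Delta f\|_{L^1}+N^{-L}\|\Delta f\|_{L^2}\Bigr)\le C\bigl(e^{-y}+N^{-L}\bigr).
\]
\end{thm}

\emph{Remarks}
\begin{enumerate}
\item Theorem \ref{th:ind} extends the theorem of \cite{Tao} to all bounded perturbations of rank $o(\log N)$, and this range is optimal. Indeed, if $r/\log N\not\to0$, apply Corollary \ref{cor}(ii) along a subsequence with $\ell=r$ and large $\theta$. All eigenvalues of $S$ vanish, yet $W$ has $(1+o(1))r$ outliers near a circle.

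\item The norm $\|\Delta f\|_{L^1}$ is invariant under dilations, so Theorem \ref{th:law} is a local law. For $S=0$ it gives the circular law on all scales much larger than $\sqrt{\log N/N}$, including at the edge. The local circular law was proved with error $N^{\epsilon}$ for subexponential entries in \cite{BYY,Yin}, and up to logarithmic factors under slightly more than four moments in \cite{GNT}. Deformations subject to regularity conditions are treated in \cite{CCEJ}. We know of no earlier local law that covers arbitrary $S$ with a logarithmic error.

\item Truncated determinants as in \eqref{pi} appear in the study of non-normal matrices under vanishing noise \cite{BPZ,VZ}. The role of Jordan blocks of logarithmic size in that model was found in \cite{FPZ}. Here the noise has order one, and the truncation level $\sqrt{r/N}$ is the size of its effect on the signal space.

\item We do not prove Theorem \ref{th:plane} for $r=O(\log N)$, and Theorem \ref{th:out} does not cover holes in the bulk. When $r\gg\log N$, Theorem \ref{th:law} describes the eigenvalues in holes with error $o(r)$ in terms of $\beta_S$.
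\end{enumerate}

Section \ref{sec:det} contains two estimates for the determinant and the proof of Theorem \ref{th:law}. Theorem \ref{th:out} and Corollary \ref{cor} are proved in Section \ref{sec:out}, and Theorems \ref{th:plane} and \ref{th:ind} in Section \ref{sec:rest}. Two auxiliary lemmas are proved in the appendix. The constant $C$ may change from line to line.

\section{Estimates for the determinant}\label{sec:det}

In this section we compare $|\det(X+B)|^2$ with its expectation
\[
M(B)=\E|\det(X+B)|^2 .
\]
The idea that this expectation should predict the spectrum appears in \cite{FK}. Revealing the rows of a determinant one at a time goes back to Girko, see \cite{NV}. Our argument follows the conditional second moment during this process and chooses the order of the rows adaptively.

For $I\subset\{1,\dots,N\}$, let $\Pi_I$ be the coordinate projection and let $A_I$ be the matrix formed by the rows of $A$ with indices in $I$. The following identity rests on the orthogonality of minors, as used in \cite{BCG}. It is proved in the appendix.

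\begin{lem}\label{lem:second}
Let $A$ be deterministic. The part of $\det(A+\Pi_IR)$ that is homogeneous of degree $d$ in $R$ has second absolute moment equal to $d!$ times the coefficient of $u^d$ in $\det(AA^*+u\Pi_I)$. These parts are orthogonal, and
\[
\E|\det(A+\Pi_IR)|^2=\int_0^\infty e^{-u}\det(AA^*+u\Pi_I)\,du .
\]
\end{lem}

In particular, with $p(u)=\det(|B|^2+u/N)=\sum_dp_du^d$,
\begin{equation}\label{M}
M(B)=\int_0^\infty e^{-u}p(u)\,du,\qquad e^{2\Lambda(B)}\le M(B)\le e(N+1)^{3/2}e^{2\Lambda(B)} .
\end{equation}
The lower bound holds because $p$ is increasing. The upper bound follows from $d!\le e\sqrt{d+1}\,(d/e)^d$ and $p_d(d/e)^d\le e^{-d}p(d)$.

We use two known results. The first is hypercontractivity \cite[Section 3]{MOO}. If $g$ is a multilinear polynomial of degree at most $d$ in independent real variables with zero mean, unit variance and uniformly bounded fourth moments, then
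\begin{equation}\label{hyper}
\|g\|_4\le C^d\|g\|_2 .
\end{equation}
The second is the bound of Tao and Vu \cite[Theorem 2.1]{TV08}. For any $L,D>0$ there is $C_1$, depending also on the law of $R_{11}$, such that for every deterministic complex $B$ with $\|B\|\le N^L$,
\begin{equation}\label{TV}
\Pp(\Omega_B^c)\le C_1N^{-D},\qquad \Omega_B=\{s_1(X+B)\ge N^{-C_1}\}.
\end{equation}

\begin{prop}\label{pr:det}
Fix $L$ and $D$. There is $C_2$ such that for all $N\ge2$ and all $B$ with $\|B\|\le N^L$,
\[
\E\exp\biggl(\frac{\mathbf 1_{\Omega_B}\bigl|\log|\det(X+B)|-\Lambda(B)\bigr|}{C_2\log N}\biggr)\le C_2 .
\]
\end{prop}

\begin{proof}
Put $A=\sqrt NB$ and $Y=R+A$. Let $\mathcal M_I$ be the conditional expectation of $|\det Y|^2$ given the rows outside $I$.

\emph{Step 1: revealing one row.} Let $|I|=m\ge1$, and suppose that the rows outside $I$ have Gram determinant $\Gamma>0$. Let the columns of the $N\times m$ matrix $V$ be an orthonormal basis of $\ker Y_{I^c}$. Put $H=A_IV$, an $m\times m$ matrix with rows $h_i$, $i\in I$. Lemma \ref{lem:second} and the Schur complement formula give
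\[
\mathcal M_I=\Gamma\int_0^\infty e^{-u}\det(H^*H+u)\,du .
\]
Let $\langle\cdot\rangle$ be the average over $u>0$ with density proportional to this integrand, and put $Q=(H^*H+u)^{-1}$.

Now reveal the row $\xi$ of $R$ with index $i\in I$. Put $w=h_i+\xi V$, and let $H'$ be $H$ without the row $h_i$. Take Schur complements first in the rows outside $I$ and then in the rows $I\setminus\{i\}$. This gives
\[
\mathcal M_{I\setminus\{i\}}=\Gamma\int_0^\infty e^{-u}\det(H'^*H'+u)\;w(H'^*H'+u)^{-1}w^*\,du .
\]
Here we used $1-H'^*(H'H'^*+u)^{-1}H'=u(H'^*H'+u)^{-1}$ and $u\det(H'H'^*+u)=\det(H'^*H'+u)$. Since $H'^*H'=H^*H-h_i^*h_i$, the formulas for a rank one update yield
\begin{equation}\label{ratio}
\frac{\mathcal M_{I\setminus\{i\}}}{\mathcal M_I}=w\kappa_iw^*,\qquad
\kappa_i=\bigl\langle(1-h_iQh_i^*)\,Q+Qh_i^*h_iQ\bigr\rangle .
\end{equation}
Note that $1-h_iQh_i^*=u\tilde Q_{ii}$, where $\tilde Q=(HH^*+u)^{-1}$ has the same spectrum as $Q$.

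\emph{Step 2: choice of the row.} Integration by parts shows that
\begin{equation}\label{key}
\langle\Tr Q\rangle=\frac{\int_0^\infty e^{-u}\,\partial_u\det(H^*H+u)\,du}{\int_0^\infty e^{-u}\det(H^*H+u)\,du}\le1 .
\end{equation}
By \eqref{ratio}, $h_i\kappa_i=\langle h_iQ\rangle$. Jensen's inequality therefore gives
\[
\sum_{i\in I}\|h_i\kappa_i\|^2\le\langle\Tr H^*HQ^2\rangle\le\langle\Tr Q\rangle\le1 .
\]
By Minkowski's inequality,
\[
\Bigl(\sum_{i\in I}\|\kappa_i\|_{\HS}^2\Bigr)^{1/2}
\le\Bigl\langle u\|\tilde Q\|_{\HS}\|Q\|_{\HS}+\sum_{i\in I}\|h_iQ\|^2\Bigr\rangle
=\bigl\langle\Tr(u+H^*H)Q^2\bigr\rangle=\langle\Tr Q\rangle\le1 .
\]
Hence some $i\in I$ satisfies
\begin{equation}\label{goodrow}
\|h_i\kappa_i\|^2+\|\kappa_i\|_{\HS}^2\le 2/m .
\end{equation}
Starting from $I=\{1,\dots,N\}$, we always reveal the first such row. The choice depends only on the rows already revealed, so the new row keeps its original law. Let $\zeta_m$ be the ratio \eqref{ratio} at the step with $|I|=m$. If the revealed rows become linearly dependent, the current ratio is zero, and we set all later ratios equal to one. Then
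\begin{equation}\label{product}
|\det(X+B)|^2=M(B)\prod_{m=1}^N\zeta_m .
\end{equation}

\emph{Step 3: one factor.} Let $\E'$ and $\Pp'$ be conditional on the rows already revealed. We have $\E'\zeta_m=1$. With $T=V\kappa_iV^*\ge0$ and $b=V\kappa_ih_i^*$,
\[
\zeta_m-1=\Bigl[2\Re(\xi b)+\sum_{j\ne k}T_{jk}\xi_j\xi_k\Bigr]+\sum_jT_{jj}(\xi_j^2-1),
\]
and $\|b\|^2+\|T\|_{\HS}^2\le2/m$ by \eqref{goodrow}. Both terms have variance at most $C/m$. By \eqref{hyper}, the bracket has fourth moment at most $C/m^2$. The variables $T_{jj}\xi_j^2$ are independent and non-negative. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, shows that the last sum is below $-1/4$ with probability at most $e^{-m/C}$. Thus
\begin{equation}\label{onestep}
\E'(\zeta_m-1)^2\le C/m,\qquad \Pp'(\zeta_m<1/2)\le C/m^2 .
\end{equation}

We also need a crude lower bound. By \eqref{ratio}, $\kappa_i\ge\langle u(\|A\|^2+u)^{-2}\rangle$. Under $\langle\cdot\rangle$, the law of $u$ is a mixture of Gamma laws with shapes $1,\dots,m+1$. So $1/10\le u\le10(N+1)$ with probability at least $4/5$, and $\kappa_i\ge N^{-C}$. Furthermore, $\|w\|$ is the distance from a row of $Y$ to the span of some other rows, so $\|w\|\ge s_1(Y)$. Consequently, on $\Omega_B$ we have $\zeta_m\ge N^{-C_3}$ for all $m$.

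\emph{Step 4: the product.} Put $Z=\prod_m(\zeta_m\vee\frac12)^{-1}$ and $Z'=\prod_m\zeta_m$, and let $n$ be the number of $m$ with $\zeta_m<1/2$. For $x\ge0$ we have $(x\vee\frac12)^{-1}\le1-(x-1)+2(x-1)^2$. So \eqref{onestep} gives
\[
\E Z\le\prod_{m\le N}(1+C/m)\le N^C,\qquad \E Z'=1,\qquad \E e^{n}\le\prod_{m\le N}(1+C/m^2)\le C .
\]
On $\Omega_B$,
\[
|\log Z'|\le\log(1+Z')+\log(1+Z)+C_3\,n\log N .
\]
For large $C_2$, the inequalities of H\"older and Jensen bound $\E\exp\bigl(\mathbf 1_{\Omega_B}|\log Z'|/(C_2\log N)\bigr)$ by a constant. The proposition follows from \eqref{product} and \eqref{M}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:law}]
Put $\mathcal R(z)=\log|\det(W-z)|-\Lambda(S-z)$. Then
\[
N\int f\,d(\mu-\beta_S)=\frac1{2\pi}\int\Delta f\,\mathcal R\,d^2z .
\]
Apply Proposition \ref{pr:det} to $B=S-z$, with $L+1$ in place of $L$, and split the integrand according to whether $\Omega_{S-z}$ holds. For the first part, use Jensen's inequality with the density $|\Delta f|/\|\Delta f\|_{L^1}$ and then Markov's inequality. This part exceeds $C_2y\log N\,\|\Delta f\|_{L^1}$ in modulus with probability at most $C_2e^{-y}$.

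For the second part, note that $\E\int_{|z|\le N^L}\mathcal R^2\,d^2z\le N^{C}$, with $C$ independent of $D$. Indeed, $|\Lambda(S-z)|\le CN\log N$, the logarithm is locally square integrable, and $\E\max_j|\lambda_j(W)|^2\le\E\|W\|_{\HS}^2\le N^C$. By \eqref{TV} and the Cauchy--Schwarz inequality, the second part has expected modulus at most $C_1^{1/2}N^{(C-D)/2}\|\Delta f\|_{L^2}$. Take $D=C+4L$ and apply Markov's inequality.
\end{proof}

The error $\log N$ is too large when $r=O(\log N)$. In that range we use a second estimate.

\begin{prop}\label{pr:few}
Fix $k\ge0$, $L>0$ and $c\in(0,1)$. Then
\[
\lim_{\delta\to0}\ \limsup_{N\to\infty}\ \sup_B\ \Pp\bigl(|\det(X+B)|^2\le\delta M(B)\bigr)=0,
\]
where the supremum is over all $B$ with $\|B\|\le L$, $s_{k+1}(B)\ge N^{-1/4}$ and $\frac1N\sum_{j>k}s_j(B)^{-2}\le1-c$.
\end{prop}

For a multilinear polynomial $g$ with homogeneous parts $g_d$, write $[g]_\rho^2=\sum_d\rho^{2d}\|g_d\|_2^2$. The following lemma is proved in the appendix.

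\begin{lem}\label{lem:gauss}
Fix $\rho>1$ and $A\ge1$. Then $\Pp(|g|\le\delta)\to0$ as $\delta\to0$, uniformly over all complex multilinear polynomials $g$ in any number of independent standard real Gaussian variables with $\|g\|_2=1$ and $[g]_\rho\le A$.
\end{lem}

\begin{proof}[Proof of Proposition \ref{pr:few}]
Put $t=1/N$, $D_0=\det(BB^*+t)$ and $g=D_0^{-1/2}\det(X+B)$. Fix $\rho>1$ with $\rho^2(1-c)<1$. By Lemma \ref{lem:second},
\begin{equation}\label{weighted}
[g]_\rho^2=\frac1{D_0}\int_0^\infty e^{-u}\prod_j\Bigl(s_j(B)^2+\frac{\rho^2u}N\Bigr)du
\le\int_0^\infty e^{-u}(1+\rho^2u)^ke^{\rho^2(1-c)u}\,du\le C .
\end{equation}
In particular $M(B)\le CD_0$, so it suffices to bound $\Pp(|g|\le\delta)$. All estimates below are uniform in $B$.

\emph{Step 1: most rows can be made Gaussian.} We follow the invariance principle of \cite{MOO}. The influence of the entry $R_{ij}$ is $\|\partial g/\partial R_{ij}\|_2^2$. The influences sum to $\sum_dd\|g_d\|_2^2\le C$. Let $q=\lfloor\log N\rfloor$, and let $J$ be a set of $q$ rows containing the $q$ most influential entries. Every entry in the remaining rows $I=J^c$ has influence at most $C/q$.

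Let $\chi$ be smooth on $\C$ with $\mathbf 1_{|w|\le\delta}\le\chi(w)\le\mathbf 1_{|w|\le2\delta}$. Truncating $g$ at degree $d$ changes $\E\chi(g)$ by at most $C_\delta\rho^{-d}$. In the truncated polynomial, replace the entries of the rows $I$ by standard Gaussians, one at a time. By Taylor's formula and \eqref{hyper}, each replacement changes the expectation by at most $C_\delta C^d$ times the influence to the power $3/2$. The total change is at most $C_\delta C^dq^{-1/2}$. Let $N\to\infty$ and then $d\to\infty$. We conclude that the rows $I$ may be assumed Gaussian.

\emph{Step 2: the conditional second moment.} Put $Y=B+\Pi_JX$ and $Q=(B_I^*B_I+t)^{-1}$. By Lemma \ref{lem:second} and the Schur complement formula in the rows $I$,
\begin{equation}\label{cond}
\E\bigl[|g|^2\bigm|X_J\bigr]\ge\frac{\det(YY^*+t\Pi_I)}{e\,D_0}=\frac{\det(Y_JQY_J^*)}{e\,\det(1+B_JQB_J^*)} .
\end{equation}
The matrix $(1+B_JQB_J^*)^{-1}$ is the $J\times J$ block of $t(BB^*+t)^{-1}$. Hence $1+B_JQB_J^*$ has at most $k$ eigenvalues below $N^{1/2}$.

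Write $Q=a+Q_1$ with $a=(L^2+1)^{-1}$, so that $0\le Q_1\le N$. Put $b=B_JQ_1^{1/2}$ and $x=X_JQ_1^{1/2}$. Since $\E\|Y_JY_J^*-B_JB_J^*-1\|_{\HS}^2\le Cq^2/N$, we have $Y_JY_J^*\ge1/2$ with probability $1-o(1)$. On this event,
\begin{equation}\label{two}
Y_JQY_J^*\ge\tfrac a2+(b+x)(b+x)^*,\qquad\text{while always}\qquad 1+B_JQB_J^*\le2+bb^* .
\end{equation}
By the second inequality, at most $k$ of the $q$ singular values of $b$ are below $N^{1/4}/2$.

Fix $T\ge1$. Let $\tau_1,\dots,\tau_l$ be the singular values of $b$ exceeding $T$, so that $l\ge q-k$ for large $N$. Let the columns of $U$ and $V$ be the corresponding left and right singular vectors, and let $\tau=\operatorname{diag}(\tau_i)$. Then $U^*(b+x)V=\tau^{1/2}(1+\mathcal E)\tau^{1/2}$, where $\mathcal E=\tau^{-1/2}U^*xV\tau^{-1/2}$. The entries of $U^*xV$ have second moments at most $\|Q_1\|/N\le1$, so
\[
\E\sum_{i,j}|\mathcal E_{ij}|\le\Bigl(\sum_i\tau_i^{-1/2}\Bigr)^2\le k^2/T+o(1).
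\]
Thus, with probability at least $1-2k^2/T-o(1)$, the trace norm of $\mathcal E$ is at most $1/2$, and hence $|\det(1+\mathcal E)|\ge1/2$. In that case
\[
\det\bigl(\tfrac a2+(b+x)(b+x)^*\bigr)\ge(a/2)^k\,|\det U^*(b+x)V|^2\ge\tfrac14(a/2)^k\prod_i\tau_i^2 .
\]
On the other hand, $\det(2+bb^*)\le(2+T^2)^k\exp(2\sum_i\tau_i^{-2})\prod_i\tau_i^2\le C_T\prod_i\tau_i^2$. By \eqref{cond} and \eqref{two}, there is $c_T>0$ such that $\E[|g|^2\mid X_J]\ge c_T$ with probability at least $1-2k^2/T-o(1)$.

\emph{Step 3: conclusion.} Given $X_J$, regard $g$ as a polynomial $g'$ in the Gaussian entries. Orthogonality and \eqref{weighted} give $\E[g']_\rho^2\le[g]_\rho^2\le C$. So, with probability at least $1-C/T-o(1)$, both $\|g'\|_2^2\ge c_T$ and $[g']_\rho^2\le T$. On this event apply Lemma \ref{lem:gauss} to $g'/\|g'\|_2$. Let $N\to\infty$, then $\delta\to0$, and finally $T\to\infty$.
\end{proof}

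\section{The distribution of eigenvalues outside the bulk}\label{sec:out}

In this section we pass from determinants to outliers. We use the compactness theorem for subharmonic functions \cite[Theorem 4.1.9]{Ho}. It states that a sequence of subharmonic functions on a connected open set, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$. Convergence in $L^1_{\rm loc}$ implies vague convergence of the Laplacians, because these are positive measures. Our functions are subharmonic on each relatively compact subdomain for large $N$, which suffices by a diagonal argument.

Write $s_j=s_j(S-z)$. The counting functions of the singular values of $S-z$ and $S_0-z$ differ by at most $r$. Hence, for monotone $\varphi$ on $[0,2L+|z|]$,
\begin{equation}\label{interlace}
\Bigl|\sum_j\varphi(s_j)-\sum_j\varphi(s_j(S_0-z))\Bigr|\le r\,(\sup\varphi-\inf\varphi).
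\end{equation}
In addition to \eqref{u} and \eqref{psi}, put
\[
p_N(z)=\frac1r\log\Bigl|\frac{\det(S-z)}{\det(S_0-z)}\Bigr|,\qquad
v_N(z)=\frac1r\log\Bigl|\frac{\det(W-z)}{\det(S_0-z)}\Bigr| .
\]
Away from the spectrum of $S_0$, the Laplacians of $p_N$, $v_N$ and $u_N$ are $2\pi/r$ times the eigenvalue counting measure of $S$, that of $W$, and $\pi_S$, respectively.

\begin{lem}\label{lem:compact}
Let Assumption \ref{a1} hold. Let $\mathcal O$ be an unbounded connected open set such that on each compact $\K\subset\mathcal O$ we have $s_1(S_0-z)\ge c$ for some $c=c(\K)>0$ and all large $N$. Then $p_N$ and $u_N$ are relatively compact in $L^1_{\rm loc}(\mathcal O)$. Moreover, with $q_N=\frac1r\sum_j\log_+(c/s_j)$, we have on $\K$
\begin{equation}\label{bounds}
p_N=-q_N+O(1),\qquad p_N\le u_N\le C,\qquad p_N-C\le\psi_N(\cdot,t)\le C\quad(0\le t\le1).
\end{equation}
\end{lem}

\begin{proof}
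Apply \eqref{interlace} to $\varphi(s)=\frac12\log((s\vee c)^2+t)$, and note that $0\le\varphi(s)-\frac12\log(s^2+t)\le\log_+(c/s)$, with equality on the right for $t=0$. Since $\eps<c$ for large $N$, this gives \eqref{bounds}. At a point of $\mathcal O$ with $|z|\ge4L$, the matrix $(S_0-z)^{-1}P$ has rank $r$ and norm at most $1/3$. There $u_N\ge p_N\ge\log(2/3)$. So no subsequence tends to $-\infty$, and the compactness theorem applies.
\end{proof}

From now on Assumptions \ref{a1} and \ref{a2} hold. Fix a compact $\K\subset\D$ with the constant $c$ from \eqref{stable}, and put $\K_T=\{z\in\K:q_N(z)\le T\}$. By Lemma \ref{lem:compact}, the area of $\K\setminus\K_T$ is at most $C/T$. Let $k=k(z)$ be the number of $j$ with $s_j<\sqrt\eps$.

\begin{lem}\label{lem:potential}
For large $N$ we have $M(S-z)\le e^{Cr}|\det(S_0-z)|^2$ on $\K$. For fixed $T$, large $N$ and $z\in\K_T$,
\begin{equation}\label{k}
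k\le\frac{5Tr}{\log(N/r)},\qquad \frac1N\sum_{j>k}s_j^{-2}\le1-\frac c2 .
\end{equation}
Uniformly on $\K_T$, both $\Lambda(S-z)$ and $\frac12\log M(S-z)$ equal $\log|\det(S_0-z)|+ru_N(z)+o(r)$.
\end{lem}

\begin{proof}
By \eqref{M} and $1+x\le e^x$, for any $a>0$,
\begin{equation}\label{Mupper}
M(S-z)\le\Bigl(1-\frac1N\sum_j(s_j\vee a)^{-2}\Bigr)^{-1}\prod_j(s_j\vee a)^2,
\end{equation}
provided the first factor is finite and positive. Taking $a=c$ and using \eqref{interlace} and \eqref{stable}, we get the first claim.

On $\K_T$ we have $k\log(c/\sqrt\eps)\le Tr$, which gives the first part of \eqref{k}. In particular $k=o(r)$. By \eqref{interlace},
\[
\frac1N\sum_j(s_j\vee\sqrt\eps)^{-2}\le1-c+\frac r{N\eps}=1-c+\eps,
\]
which gives the second part.

It follows that $\frac1N\sum_j(s_j\vee\eps)^{-2}\le k/r+1-c/2$. So \eqref{Mupper} with $a=\eps$ yields
\[
2\Lambda(S-z)\le\log M(S-z)\le2\sum_j\log(s_j\vee\eps)+C .
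\]
For the converse, take $t=\delta\eps^2$ in \eqref{Lambda}, with $\delta\in(0,1)$:
\[
2\Lambda(S-z)\ge2\sum_j\log(s_j\vee\eps)+k\log\delta-\delta r .
\]
Since $k=o(r)$ and $\delta$ is arbitrary, the last claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:out}]
The measures $\pi_S/r$ are locally bounded by Lemma \ref{lem:compact}. Realize all the matrices on one probability space. It suffices to show that every subsequence has a further subsequence along which \eqref{out} holds almost surely. We may therefore assume that either $r/\log N\to\infty$ or $r=O(\log N)$.

In the first case, \eqref{TV} and Proposition \ref{pr:det} show that $r^{-1}\bigl(\log|\det(W-z)|-\Lambda(S-z)\bigr)\to0$ in probability, uniformly in $z\in\K$. In the second case, \eqref{k} shows that $k$ is bounded on $\K_T$, and $s_{k+1}\ge\sqrt\eps\ge N^{-1/4}$. Proposition \ref{pr:few} and Markov's inequality then show that $\log|\det(W-z)|-\frac12\log M(S-z)$ is tight, uniformly in $z\in\K_T$. Since $r\to\infty$, in both cases Lemma \ref{lem:potential} gives $v_N(z)-u_N(z)\to0$ in probability, uniformly in $z\in\K_T$. Letting $T\to\infty$, we obtain
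\begin{equation}\label{inmeasure}
\E\int_\K\min(1,|v_N-u_N|)\,d^2z\to0 .
\end{equation}

The function $\det(W-z)/\det(S_0-z)$ is holomorphic near $\K$. Apply the first claim of Lemma \ref{lem:potential} on a slightly larger compact set. The mean value inequality and Markov's inequality give a constant $C$ with $\Pp(\sup_\K v_N>C)\to0$.

Now exhaust $\D$ by compact sets. Choose a subsequence along which $u_N\to u$ in $L^1_{\rm loc}(\D)$ and almost everywhere. By \eqref{inmeasure} and the Borel--Cantelli lemma, we can also arrange that, almost surely, $v_N\to u$ almost everywhere and $v_N$ is eventually bounded above on each compact set. The compactness theorem then gives $v_N\to u$ in $L^1_{\rm loc}(\D)$. Taking Laplacians proves \eqref{out}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We have $u_N-p_N=\frac1r\sum_j\log_+(\eps/s_j)$.

(i) By Lemma \ref{lem:compact}, it suffices to show that $u_N-p_N\to0$ in measure on $\K$. If $r=o(\log N)$, then \eqref{k} gives $k=0$ on $\K_T$ for large $N$, so $u_N=p_N$ there. Now let $S$ be diagonalized by a matrix with condition number $\varkappa=o(1/\eps)$. Then $s_j$ is at least $\varkappa^{-1}$ times the $j$th smallest of the distances $|\lambda_i(S)-z|$. Hence
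\[
0\le u_N-p_N\le\frac1r\sum_i\log_+\frac{\varkappa\eps}{|\lambda_i(S)-z|}.
\]
By the compactness of $p_N$, only $O(r)$ eigenvalues of $S$ lie near $\K$. The integral of the right side over $\K$ is therefore $O(\varkappa^2\eps^2)=o(1)$.

(ii) Here $p_N=0$. If $|z|>\theta$, then $s_1\ge|z|-\theta$, so $u_N(z)=0$ for large $N$. Let $1<|z|<\theta$. The block $J_{\ell+1}$ differs from a cyclic permutation matrix by a matrix of rank one. So all singular values of $\theta J_{\ell+1}-z$, except the smallest, are at least $\theta-|z|$. The inverse of this matrix is $-z^{-1}\sum_{j=0}^\ell(\theta/z)^jJ_{\ell+1}^j$. Its norm is comparable to $(\theta/|z|)^\ell$, with constants depending only on $z$ and $\theta$. Since $\ell\to\infty$,
\[
u_N(z)=\frac1\ell\Bigl(\log\eps+\ell\log\frac\theta{|z|}+O(1)\Bigr)_+\to\log_+\frac\varrho{|z|}.
\]
By Lemma \ref{lem:compact}, the convergence holds in $L^1_{\rm loc}$ on $\{|z|>1\}$. Away from the origin, $\frac1{2\pi}\Delta\log_+(\varrho/|z|)$ is the uniform probability measure on $\{|z|=\varrho\}$.
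\end{proof}

\section{Proofs of Theorems \ref{th:plane} and \ref{th:ind}}\label{sec:rest}

\begin{proof}[Proof of Theorem \ref{th:plane}]
Since $r/\log N\to\infty$, Theorem \ref{th:law} allows us to replace $\mu$ by $\beta_S$. It remains to prove that
\[
\tilde U_N-U_N\to0\ \text{ in }L^1_{\rm loc}(\C),\qquad\text{where }\ \tilde U_N(z)=\frac{\Lambda(S-z)-\Lambda(S_0-z)}r .
\]

Let $z$ lie in a compact subset of $\mathcal B$, and put $\phi(t)=\log\det(|S-z|^2+t)-Nt$. Since $t_0\ge c$, we have $\Tr(|S_0-z|^2+t_0)^{-1}=N$. By \eqref{interlace}, $|\phi'(t_0)|\le r/c$. Also $\phi''\le-N/C$ on $[0,1]$. Therefore $0\le\max\phi-\phi(t_0)\le Cr^2/N$, that is, $|\tilde U_N-U_N|\le Cr/N$.

On compact subsets of $\D$, \eqref{stable} gives $\Lambda(S_0-z)=\log|\det(S_0-z)|$. So $\tilde U_N-U_N\to0$ in measure there, by Lemma \ref{lem:potential}. Since $\partial\D$ has zero area, the convergence holds in measure on every bounded set.

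Let $\mathcal O$ be a connected neighborhood of $\overline\D$ as in Assumption \ref{a3}. By \eqref{Lambda}, $\tilde U_N(z)$ lies between the infimum and the supremum of $\psi_N(z,t)$ over $t\in[0,1]$. Hence \eqref{bounds} gives $|\tilde U_N|+|U_N|\le C+2|p_N|$ on compact subsets of $\mathcal O$. By Lemma \ref{lem:compact} this majorant is uniformly integrable. As $\mathcal O\cup\mathcal B=\C$, the first statement follows.

In the special case, the proof of Corollary \ref{cor}(i) shows that $U_N\to\int U_\theta\,d\nu_1(\theta)$ locally in measure, where
\[
U_\theta(z)=\begin{cases}\frac12\log(1+|\theta|^2-2\Re\,\bar\theta z),&|z|<1,\\[2pt] \log|1-\theta/z|,&|z|>1.\end{cases}
\]
The convergence is locally uniform in the open disk, and the same majorant upgrades it to $L^1_{\rm loc}(\C)$. The function $U_\theta$ is continuous across the unit circle, and its radial derivative jumps there by $|z-\theta|^{-2}-1$. Inside the disk, $\Delta U_\theta=-2|\theta|^2(1+|\theta|^2-2\Re\,\bar\theta z)^{-2}$. Outside it, $\Delta U_\theta=2\pi\delta_\theta$ if $|\theta|>1$, and $\Delta U_\theta=0$ otherwise. This gives \eqref{mu1}.
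\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ind}]
For invertible $G$, and then by continuity for every $G$ with $\|G\|_{\HS}^2<N$, Lemma \ref{lem:second} gives
\begin{equation}\label{ball}
\E|\det(1+XG)|^2=\int_0^\infty e^{-u}\det\Bigl(1+\frac uNGG^*\Bigr)du\le\Bigl(1-\frac{\|G\|_{\HS}^2}N\Bigr)^{-1}.
\end{equation}
Put $G=(S-z)^{-1}$ and $G_0=-z^{-1}$, and let
\[
F(z)=\det(1+XG)=\frac{\det(W-z)}{\det(S-z)},\qquad F_0(z)=\det(1+XG_0).
\]
Let $\mathcal G$ be the set of $z$ with $(1+a)/2\le|z|\le a+L+3$ and $s_1(S-z)\ge\eta$. For $z\in\mathcal G$, the matrix $G-G_0$ has rank at most $r$, so $\|G-G_0\|_{\HS}\le2\sqrt r/\eta$. By \eqref{ball}, the function $w\mapsto\det\bigl(1+X(G_0+w(G-G_0))\bigr)$, with values in $L^2(\Pp)$, is bounded on a disk $|w|\le c\,\eta\sqrt{N/r}$, where $c=c(a)>0$. The Schwarz lemma gives
\[
\E|F(z)-F_0(z)|^2\le\frac{Cr}{N\eta^2},\qquad z\in\mathcal G .
\]
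If $z\notin\Sigma$ and $a\le|z|\le a+L+2$, then for large $N$ the open disk of radius $\delta$ around $z$ lies in $\mathcal G$. Use the mean value inequality at these points and the maximum principle for larger $|z|$. We obtain
\[
\E\sup_{|z|\ge a,\ z\notin\Sigma}|F-F_0|^2\le\frac{Cr}{N\eta^2\delta^2}\to0 .
\]
By \cite[Theorem 1.2]{BCG}, $\det(1-wX)$ converges in law, locally uniformly in $|w|<1$, to a random holomorphic function without zeros. So $\sup_{|z|\ge a}|F_0|^{-1}$ is tight. With probability tending to one, $F_0$ has no zeros in $\{|z|\ge a\}$ and
\[
|\det(W-z)-F_0(z)\det(S-z)|<|F_0(z)\det(S-z)|\qquad\text{for }|z|\ge a,\ z\notin\Sigma .
\]
This excludes eigenvalues of $W$ from that set. Rouch\'e's theorem gives the equality of the counts.

Finally, let $r=o(\log N)$ and $\eta=\delta=N^{-1/5}$. Up to a unitary change of basis, $S=\hat S\oplus0$, where $\hat S$ has size $n=2r+1$ and itself has a zero direct summand. On $\Sigma$ we have $s_1(\hat S-z)=s_1(S-z)<2\eta$, and hence $|\det(z-\hat S)|\le2\eta C^n$. A connected set on which a monic polynomial of degree $n$ has modulus at most $b^n$ has diameter at most $4b$. This follows from the classical fact that the capacity of a continuum is at least a quarter of its diameter. So each component of $\Sigma$ has diameter at most $4C(2\eta)^{1/n}$, which tends to zero.
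\end{proof}

\appendix
\section{Proofs of the auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{lem:second}]
Expand the determinant in minors:
\[
\det(A+\Pi_IR)=\sum_{J\subset I}\ \sum_{|K|=|J|}\pm\det R_{J,K}\,\det A_{J^c,K^c}.
\]
Distinct multilinear monomials in the entries of $R$ are orthonormal. So the minors $\det R_{J,K}$ are orthogonal, with second moments $|J|!$. By the Cauchy--Binet formula, the part of degree $d$ has second absolute moment
\[
d!\sum_{J\subset I,\ |J|=d}\det(AA^*)_{J^c,J^c}.
\]
The sum is the coefficient of $u^d$ in $\det(AA^*+u\Pi_I)$, and $d!=\int_0^\infty u^de^{-u}du$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
Nelson's Gaussian hypercontractivity theorem \cite{Ne} gives $\|g\|_{1+\rho^2}\le[g]_\rho\le A$. Since $1+\rho^2>2$ and $\|g\|_2=1$, H\"older's inequality yields $\Pp(|g|\ge1/2)\ge c_0$ for some $c_0=c_0(\rho,A)>0$.

We use the Gaussian rotation of Maurey and Pisier, which Kane \cite{Ka} applied to anti-concentration of polynomials. Let $\xi,\xi'$ be independent standard Gaussian vectors, and put
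\[
\varphi(\alpha)=g(\xi\cos\alpha+\xi'\sin\alpha)=\sum_n\hat\varphi_ne^{in\alpha}.
\]
The law of $\varphi$ is invariant under shifts of $\alpha$. The part $g_d$ contributes only to the frequencies $|n|\le d$, so
\[
\E|\hat\varphi_n|^2\le\sum_{d\ge|n|}\|g_d\|_2^2\le A^2\rho^{-2|n|}.
\]
Hence $Z(\varphi)=\sum_n|\hat\varphi_n|\rho^{|n|/2}$ satisfies $\E Z\le C$.

Let $\mathcal F_T$ be the set of functions on the circle with $Z(\varphi)\le T$ and $\max|\varphi|\ge1/2$. It is shift invariant and compact in the uniform norm, and it consists of non-zero real analytic functions. The normalized length of $\{|\varphi|\le\delta\}$ is upper semicontinuous in $\varphi$ and decreases to zero with $\delta$. By Dini's theorem, its supremum $\omega_T(\delta)$ over $\mathcal F_T$ tends to zero as $\delta\to0$. By shift invariance, $\Pp(|\varphi(0)|\le\delta,\ \varphi\in\mathcal F_T)\le\omega_T(\delta)$. Since $\varphi(0)$ and $\varphi(\pi/2)$ are independent copies of $g$,
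\[
c_0\,\Pp(|g|\le\delta)\le\Pp\bigl(|\varphi(0)|\le\delta,\ |\varphi(\pi/2)|\ge\tfrac12\bigr)\le C/T+\omega_T(\delta).
\]
Let $\delta\to0$ and then $T\to\infty$.
\end{proof}

\end{document}
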